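# Sharp Thresholds for Bootstrapping Convexified Convolutional Networks on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A convexified convolutional neural network (CCNN) minimizes a logistic loss over a nuclear-norm ball, and bootstrapping it has been proposed as a way to quantify its uncertainty. On separable data, the radius $C$ of the ball must grow with the sample size $n$ if the fitted probabilities are to approach the true ones. We determine exactly how fast it may grow. Suppose the features have a smooth positive density at the class boundary and a generic nondegeneracy condition holds. For the nuclear norm, the bootstrap is consistent if and only if $C=o(n^{1/3})$. For the smoothed nuclear norm, it is consistent if and only if $C=o(n)$. Both statements follow from one criterion that covers every margin exponent and every amount of smoothing. At test points on the class boundary, the unsmoothed bootstrap works, fails, works again and fails again as $C$ grows. For $C\gg n$ and two features, the bootstrap vote has a Cantor limit law, and a nominal 95% interval has limiting coverage exactly $7/8$.

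## 1 Introduction

A confidence interval for a network's prediction is useful only if it has its stated coverage. Du, Barut and Jin (2021) seek such a guarantee by bootstrapping the CCNN of Zhang, Liang and Wainwright (2017). Their analysis replaces the nuclear norm by a smoothed version. Their first theorem treats a fixed regularization level. Their second asserts consistency when some linear CNN classifies perfectly, and its statement places no condition on how the regularization varies with $n$.

With perfect classification, the true class probabilities are 0 and 1, and no fixed radius can reproduce them. This raises a question: *how fast can the radius grow before the bootstrap breaks, and what does the smoothing buy?*

Standard theory does not answer it, for three reasons. The target escapes to infinity. Only a vanishing fraction of the sample influences the fit. Finally, the target approaches a low-rank matrix, where the nuclear norm has a kink, at a speed that competes with the sampling noise.

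We make three contributions.

- We give a necessary and sufficient condition for bootstrap consistency in terms of the radius, the smoothing and the margin exponent. In the basic case, smoothing moves the threshold from $n^{1/3}$ to $n$.
- We give a second exact condition for test points on the class boundary. It is not monotone in the radius.
- We quantify the damage. Beyond the first threshold, coverage can be arbitrarily close to zero. Beyond the second, we compute it exactly in the two-feature model.

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the procedure. Section 5 states the theorems and Section 6 gives examples. All proofs are in the Appendix.

## 2 Related Work

One line of work studies logistic regression with little or no label noise. Kuchelmeister and van de Geer (2024) obtain rates for the estimator constrained to a large Euclidean ball. Hsu and Mazumdar (2024) obtain minimax rates for the direction. Chardon, Lerasle and Mourtada (2024) find the sharp sample size for existence and accuracy of the maximum likelihood estimator. These papers allow growing dimension and identify the ratio of sample size to signal strength as the effective sample size. They bound the error, but do not give its limit law or treat the bootstrap.

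A second line concerns nonsmooth penalties in regular regression. Knight and Fu (2000) and Bach (2008) derive non-Gaussian limits for the lasso and the trace norm when the penalty and the noise have the same order. Our limit at the first threshold has their form. Chatterjee and Lahiri (2010) show that the residual bootstrap then fails for the lasso. A recent preprint (arXiv:2612.09850) tests the rank by bootstrapping around a thresholded fit. The principle that the bootstrap needs a linear limit map is due to Dümbgen (1993) and Fang and Santos (2019). In these works the true parameter is finite.

A third line studies statistics governed by a few extreme observations. It includes bootstrap failure at an endpoint (Bickel and Freedman 1981), random bootstrap limits under heavy tails (Athreya 1987; Hall 1990), and Poisson limits for linear programming estimators (Knight 2001). Our failure at the second threshold has the same origin. To our knowledge, no earlier work gives a necessary and sufficient condition for bootstrapping a constrained classifier on separable data.

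## 3 Convex Convolutional Neural Networks

An image is represented by a matrix $Z\in\mathbb R^{q\times p}$ whose columns are the feature vectors of its $p$ patches. The dimensions are fixed. A CCNN assigns the score $\langle A,Z\rangle$ and the class probability $1/(1+e^{-\langle A,Z\rangle})$. We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The smoothed nuclear norm is
$$N_\mu(A)=\max_{\|S\|_2\le1}\Big\{\langle A,S\rangle-\tfrac\mu2|S|^2\Big\},\qquad N_0=\|\cdot\|_* .$$
Let $\ell(t)=\log(1+e^{-t})$ and $\psi=-\ell'$. Given independent pairs $(Z_i,y_i)$ with $y_i\in\{\pm1\}$, the fit is
$$\hat A\in\operatorname*{argmin}_{N_\mu(A)\le C}\ \sum_{i=1}^n\ell\big(y_i\langle A,Z_i\rangle\big).\tag{1}$$
This is the constrained form in which CCNNs are trained. Throughout, $C=C_n\to\infty$ and $\mu=\mu_n\in[0,1]$ are deterministic.

**(A1) Separability.** $Z$ is bounded and $y=\operatorname{sign}T$, where $T=\langle\Theta,Z\rangle$ and $\|\Theta\|_*=1$.

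Let $r$ be the rank of $\Theta$, that is, the number of true filters. After rotating, $\Theta=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ a positive diagonal $r\times r$ matrix. Put $Q=\operatorname{diag}(I_r,0)$. Let $W_\perp$ be the lower right $(q-r)\times(p-r)$ block of $W$, padded with zeros when convenient. Define
$$\mathcal W=\{W:\langle Q,W\rangle=0\},\qquad\mathcal T=\{W\in\mathcal W:W_\perp=0\}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and let $V=\Pi Z$. Every matrix is uniquely $\rho\Theta+W$ with $W\in\mathcal W$, and its signed score is $\rho|T|+y\langle W,V\rangle$.

**(A2) Margin exponent $a\ge0$.** On a strip $|T|<t_0$, the pair $(T,V)$ has law $|t|^a\,dt\,\nu_t(dv)$ for finite measures $\nu_t$. As $t\to0$, $\nu_t\to\nu_0$ weakly. The operator $M=\int v\otimes v\,d\nu_0$ is positive definite on $\mathcal W$. The function $\bar v(t)=\int v\,d\nu_t$ is differentiable at $0$.

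For example, (A2) holds with $a=0$ if $Z$ has a compactly supported $C^1$ density that is positive somewhere on $\{T=0\}$. With all integrals over $\mathbb R$, set
$$H=M\!\int|t|^a\ell''(|t|)\,dt,\qquad\Gamma=M\!\int|t|^a\psi(|t|)^2\,dt,$$
$$(\beta,\,b)=\big(\nu_0(\mathcal W),\,\bar v'(0)\big)\int|t|^{1+a}\psi(|t|)\,dt .$$
For $m\in[0,\infty)$ let
$$w_m=\operatorname*{argmin}_{w\in\mathcal W}\Big\{\tfrac12\langle w,Hw\rangle-\langle b,w\rangle+\beta N_m(w_\perp)\Big\},\qquad S_m=\frac{b-Hw_m}{\beta}.$$
Optimality says that $S_m$ lies in the lower right block and belongs to $\partial N_m((w_m)_\perp)$.

**(A3) Nondegeneracy.** For every finite limit point $m$ of $\mu_nC_n$, the number $1+m$ is not a singular value of $(w_m)_\perp+S_m$.

This condition is vacuous for fixed $\mu>0$. For $\mu=0$ it is strict complementarity. It always holds when $b=0$, and for each $m$ it excludes only a null set of $b$ (Appendix A.1).

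## 4 Bootstrapping with CCNN

Draw $n$ pairs from the sample with replacement and solve (1) on them to obtain $\hat A^*$. We assume that each problem is solved exactly, so the initialization plays no role. Any measurable choice of minimizers is allowed. Let $P^*$ denote probability given the data, and let $A^\circ$ minimize the population version of (1).

Following Du, Barut and Jin, we call the bootstrap *consistent at* a test matrix $z$ if
$$\sup_x\Big|P^*\big(\langle\hat A^*-\hat A,z\rangle\le x\big)-P\big(\langle\hat A-A^\circ,z\rangle\le x\big)\Big|\to0\quad\text{in probability}.$$
The *percentile interval* runs between the $\alpha/2$ and $1-\alpha/2$ conditional quantiles of $\langle\hat A^*,z\rangle$. The logistic link maps it to the interval for the class probability.

We call $z$ *regular* if its orthogonal projection $z_{\mathcal T}$ onto $\mathcal T$ is nonzero. This excludes only a proper subspace.

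## 5 Theoretical Results

Three quantities govern the answer:
$$k=\frac n{C^{1+a}},\qquad\varepsilon=k^{-1/2},\qquad\omega=\mu+\frac1C .$$
Up to a constant, $k$ is the expected number of training images within $1/C$ of the class boundary. Theorems 1–3 assume (A1), (A2), $r<\min(q,p)$ and a regular $z$.

**Theorem 1.** *Let $\langle\Theta,z\rangle\neq0$ and assume (A3). The bootstrap is consistent at $z$ if and only if*
$$k\omega^2=\frac n{C^{1+a}}\Big(\mu+\frac1C\Big)^2\to\infty .$$
*For $\mu=0$ this means $C=o(n^{1/(3+a)})$. For fixed $\mu>0$ it means $C=o(n^{1/(1+a)})$.*

The fitted probability at such a point tends to 0 or 1, so Theorem 1 is mainly a statement about the log-odds. The next theorem treats points on the class boundary.

**Theorem 2.** *Let $\langle\Theta,z\rangle=0$ and $(H^{-1}\Pi z)_\perp\ne0$, and assume (A3). The bootstrap is consistent at $z$ if and only if*
$$k\to\infty\qquad\text{and}\qquad k\omega^2+C^2/k\to\infty .$$

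The conditions on $z$ hold for almost every point of the boundary hyperplane. Neither "only if" statement uses (A3). For $a=0$, the two theorems say where the bootstrap is consistent:

| Radius | $\mu=0$, off the boundary | $\mu=0$, on the boundary | fixed $\mu>0$, either case |
|---|---|---|---|
| $C\ll n^{1/3}$ | yes | yes | yes |
| $C\asymp n^{1/3}$ | no | no | yes |
| $n^{1/3}\ll C\ll n$ | no | yes | yes |
| $C\gtrsim n$ | no | no | no |

The thresholds come from comparing scales. The fit fluctuates by $\varepsilon$. The constraint shrinks the spurious filters by an amount of order $1/C$, and smoothing rounds its kink over a width $\mu$. When $\varepsilon\ll\omega$, the noise is too small to detect the kink.

When $\varepsilon\gg1/C$, the kink no longer affects the direction of the fit. However, noisy filters still use up part of the norm budget, and they do so nonlinearly. This rescales $\Theta$, which changes every score except those on the boundary. The next theorem gives the consequences for coverage.

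**Theorem 3.** *Let $n^{1/(3+a)}\ll C\ll n^{1/(1+a)}$, and let $\Xi\sim N(0,H^{-1}\Gamma H^{-1})$ on $\mathcal W$.*

*(i) If $\langle\Theta,z\rangle=0$, the percentile interval contains the true boundary score $0$ with probability tending to $1-\alpha$. Its length is of order $\varepsilon$.*

*(ii) If $\langle\Theta,z\rangle\ne0$ and $\mu=0$, the upper limit of the probability that the interval contains $\langle A^\circ,z\rangle$ is at most*
$$\frac2\alpha\,P\Big(\langle\Xi,z\rangle\ge|\langle\Theta,z\rangle|\,\|\Xi_\perp\|_*\Big).$$

For $a=0$, dividing the scores by $C$ in part (i) gives valid intervals for the location of the boundary, of length $(nC)^{-1/2}$. This rate can be made arbitrarily close to $1/n$.

Beyond the second threshold, the smallest model can be solved exactly.

**Theorem 4.** *Let $(q,p)=(2,1)$. Assume (A1), (A2), $\nu_0(\{0\})=0$ and $k\to0$. For $z\ne0$ with $\langle\Theta,z\rangle=0$,*
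$$P^*\big(\langle\hat A^*,z\rangle>0\big)\ \xrightarrow{d}\ U=(1-e^{-1})\sum_{j\ge0}e^{-j}B_j,$$
*where the $B_j$ are independent fair bits. The percentile interval contains $0$ with probability tending to $1-2P(U\le\alpha/2)$. This limit equals $1-2^{1-j}$ whenever $e^{-j}\le\alpha/2\le(e-1)e^{-j}$ for an integer $j\ge1$.*

## 6 Worked Examples

We give two analytical examples and report no simulations.

### 6.1 Isotropic patches

Let $q=p$, let $Z$ be uniform on the unit Frobenius ball, and let $\Theta=e_1e_1^\top$. Then (A1)–(A3) hold with $a=0$ and $b=0$, and $\Xi$ is isotropic.

Normalize the coordinates of $\Xi$ to have unit variance. Then $\|\Xi_\perp\|_*\ge|\Xi_\perp|^2/\|\Xi_\perp\|_2$, which has order $p^{3/2}$. For a test point drawn from the same distribution, $\langle\Xi,z\rangle$ has order 1 and $|\langle\Theta,z\rangle|$ has order $1/p$. The bound in Theorem 3(ii) therefore tends to zero in probability as $p\to\infty$.

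So for large fixed $p$ and $n^{1/3}\ll C\ll n$, the unsmoothed interval almost never covers at a typical test point. With any fixed $\mu>0$, it has the nominal coverage.

### 6.2 Two features

In Theorem 4, coverage is a devil's staircase as a function of the nominal level. It does not depend on the feature distribution, the margin exponent or the smoothing.

Since $e^{-4}<0.025<(e-1)e^{-4}$, a 95% interval has limiting coverage $7/8$. Since $e^{-3}<0.05<(e-1)e^{-3}$, a 90% interval has limiting coverage $3/4$.

## 7 Conclusion

On separable data, bootstrapping a CCNN requires the effective sample size $k$ to diverge. Away from the class boundary, it also requires the noise $k^{-1/2}$ to be small compared with $\mu+1/C$. Smoothing thus enlarges the valid range of radii by a power of $n$. Our results concern binary labels, fixed dimension and a deterministic radius. We do not treat classes separated by a gap of positive width.

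## Appendix: Proofs

The symbols $o_P$ and $O_P$ refer to the joint law of the data and the resample. Implicit constants may depend on the distribution and on $z$, but not on $n$.

### A.1 Geometry of the constraint

The function $N_\mu$ is the sum of Huber functions of the singular values. It is Lipschitz uniformly in $\mu$ and jointly continuous in $(\mu,A)$. It satisfies $N_\mu(cA)=cN_{\mu/c}(A)$ for $c>0$, and $N_\mu=\|\cdot\|_*+O(\mu)$.

Let $\mathcal P$ be the projection onto $\{\|S\|_2\le1\}$, which truncates singular values at 1. A matrix $S$ in this ball belongs to $\partial N_\mu(A)$ exactly when $A-\mu S$ is normal to the ball at $S$. Hence, for any $c>0$,
$$S\in\partial N_\mu(A)\iff S=\mathcal P\Big(\frac{A+cS}{\mu+c}\Big).\tag{2}$$

This proves the claim made after (A3). Put $X=((w_m)_\perp+S_m)/(1+m)$. By (2), $S_m=\mathcal P(X)$ and $(w_m)_\perp=(1+m)X-\mathcal P(X)$. So $b=Hw_m+\beta S_m$ is a Lipschitz function of $((w_m)_{\mathcal T},X)$, between spaces of equal dimension. The matrices $X$ with singular value 1 form a null set, so the corresponding $b$ do too.

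**Lemma 1.** *Let $\Lambda\to\infty$.*

*(i) If $|B|=o(\Lambda)$, then uniformly in $\mu\in[0,1]$,*
$$N_\mu(\Lambda\Theta+B)=\Lambda+\langle Q,B\rangle-\tfrac{r\mu}2+N_\mu(B_\perp)+O(|B|^2/\Lambda).$$
*If $B$ is bounded, then $\mathcal P(\Lambda\Theta+B)=Q+\mathcal P(B_\perp)+o(1)$.*

*(ii) Suppose $B_n\to B$, the number 1 is not a singular value of $B_\perp$, and $E_n\to0$. Then*
$$\mathcal P(\Lambda\Theta+B_n+E_n)-\mathcal P(\Lambda\Theta+B_n)=\mathcal K\,(E_n)_\perp+o(|E_n|).$$
*Here $\mathcal K$ is the derivative of $\mathcal P$ at $B_\perp$, a symmetric operator on the lower right block with spectrum in $[0,1]$.*

*Proof.* (i) Put $F_1=B_{21}\Sigma^{-1}/\Lambda$ and $F_2=\Sigma^{-1}B_{12}/\Lambda$, and define the orthogonal matrices
$$O_1=\exp\begin{pmatrix}0&F_1^\top\\-F_1&0\end{pmatrix},\qquad O_2=\exp\begin{pmatrix}0&-F_2\\F_2^\top&0\end{pmatrix}.$$
Both equal $I+O(|B|/\Lambda)$, and
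$$O_1(\Lambda\Theta+B)O_2=\operatorname{diag}(\Lambda\Sigma+B_{11},B_\perp)+O(|B|^2/\Lambda).\tag{3}$$
The singular values of the first block exceed 1. The nuclear norm is smooth near $\Sigma$ with gradient $I_r$ at $\Sigma$. So the first block has nuclear norm $\Lambda+\operatorname{tr}B_{11}+O(|B|^2/\Lambda)$ and polar factor $I_r+o(1)$. Both claims follow, since $N_\mu$ is Lipschitz and orthogonally invariant, and $\mathcal P$ is Lipschitz and equivariant.

(ii) Represent a matrix $X$ by the symmetric matrix $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Then $\mathcal P$ becomes the matrix function $\chi(x)=\max(-1,\min(x,1))$.

We use the Daleckii–Krein formula (Bhatia 1997, Section V.3). If $\chi$ is $C^1$ near the eigenvalues $x_i$, the derivative of the matrix function multiplies the $(i,j)$ entry, in an eigenbasis, by $(\chi(x_i)-\chi(x_j))/(x_i-x_j)$. This quotient is read as $\chi'(x_i)$ when $x_i=x_j$. It always lies in $[0,1]$.

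Take any $B_n'\to B$ and $X=\Lambda\Theta+B_n'$. By (3), $2r$ eigenvalues diverge, and every quotient involving one of them tends to 0. The other eigenvalues converge to those belonging to $B_\perp$, which avoid $\pm1$. Along subsequences, their eigenvectors converge to an eigenbasis for $B_\perp$. So the derivative at $X$ tends to $E\mapsto\mathcal KE_\perp$. Integrating along the segment from $B_n$ to $B_n+E_n$ proves (ii). ∎

### A.2 Removing the radial coordinate

For $W\in\mathcal W$ define
$$\varphi(W)=C-\max\{\rho:N_\mu(\rho\Theta+W)\le C\},\qquad A(W)=(C-\varphi(W))\Theta+W,$$
with $\varphi=+\infty$ if no $\rho$ is feasible. The function $\varphi$ is closed and convex.

We have $\rho-r\mu/2\le N_\mu(\rho\Theta+W)\le|\rho|+\|W\|_*$. Hence $-r/2\le\varphi(W)\le\|W\|_*$ when $\|W\|_*\le C$. By convexity, $\varphi$ is $O(1)$-Lipschitz on $\{\|W\|_*\le C/2\}$. For $|W|=o(C)$, Lemma 1(i) gives
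$$\varphi(W)=N_\mu(W_\perp)-\tfrac{r\mu}2+O(|W|^2/C).\tag{4}$$

If $s\in\partial\varphi(W)$, then $A(W)$ maximizes the linear functional $\rho'\Theta+W'\mapsto\rho'+\langle s,W'\rangle$ over the ball $\{N_\mu\le C\}$. The Lagrange multiplier theorem then gives
$$s=\frac{\Pi S}{\langle S,\Theta\rangle}\quad\text{for some }S\in\partial N_\mu(A(W)).\tag{5}$$

Let $n_i=1$ for the original fit, and let $n_i$ be the resampling counts for the bootstrap fit. Put
$$L_n(\rho,W)=\frac1k\sum_in_i\,\ell\big(\rho|T_i|+y_i\langle W,V_i\rangle\big),\qquad G_n=-\nabla_WL_n,\qquad\lambda_n=-C\,\partial_\rho L_n>0.$$
Write $L,G,\lambda$ for their expectations.

The loss is strictly decreasing in $\rho$. So $\hat A$, $\hat A^*$ and $A^\circ$ have the forms $A(\hat W)$, $A(\hat W^*)$ and $A(W^\circ)$. In each case the argument minimizes the convex function $J(W)=L_n(C-\varphi(W),W)$, or its population version. At a minimizer with $\|W\|_*<C/2$, taking directional derivatives gives
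$$G_n\in\frac{\lambda_n}C\,\partial\varphi(W),\tag{6}$$
and the same holds for the population.

### A.3 A local representation when $k\to\infty$

Let $G^\circ$ and $\lambda^\circ$ be the values of $G$ and $\lambda$ at $A^\circ$. Define
$$Y^\circ=HW^\circ+G^\circ,\qquad R_n(Y)=\operatorname*{argmin}_W\Big\{\tfrac12\langle W,HW\rangle-\langle Y,W\rangle+\frac{\lambda^\circ}C\varphi(W)\Big\},$$
$$\Psi_n(u)=\frac{A(R_n(Y^\circ+\varepsilon u))-A^\circ}\varepsilon .$$
The map $R_n$ is Lipschitz with constant $1/\lambda_{\min}(H)$.

**Lemma 2.** *Suppose $k\to\infty$. Then $\lambda^\circ\to\beta$, $W^\circ=O(1/C)$ and $Y^\circ=b/C+o(1/C)$. The maps $\Psi_n$ vanish at 0 and are uniformly Lipschitz on bounded sets. Moreover,*
$$\frac{\hat A-A^\circ}\varepsilon=\Psi_n(\xi_n)+o_P(1),\qquad\frac{\hat A^*-A^\circ}\varepsilon=\Psi_n(\xi_n+\xi_n^*)+o_P(1).$$
*Here $\xi_n$ depends only on the data and converges in law to $N(0,\Gamma)$. The conditional law of $\xi_n^*$ converges to $N(0,\Gamma)$ in probability.*

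*Proof.* **Moments.** Suppose $|F_n(t,v)|=O(e^{-|t|/4})$ and $F_n\to F$ locally uniformly, with $F$ continuous on $\{t\neq0\}$. By (A2), a change of variables and dominated convergence,
$$\frac1k\sum_in_iF_n(CT_i,V_i)\ \text{ has mean }\ \iint F\,|t|^a\,dt\,d\nu_0+o(1)\ \text{ and variance }\ O(1/k).\tag{7}$$
The region $|T|\ge t_0$ contributes an exponentially small amount. For bootstrap counts, the variance bound follows by first conditioning on the data.

**Consistency.** By (7), $J(W)$ converges pointwise in probability to
$$\iint\ell\big(|t|+\operatorname{sign}(t)\langle W,v\rangle\big)|t|^a\,dt\,d\nu_0 .$$
This function is even and strictly convex, so its unique minimizer is 0. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard 1991). Hence $\hat W$, $\hat W^*$ and $W^\circ$ tend to 0. It follows that $\lambda^\circ\to\beta$, and (6) gives $G^\circ=O(1/C)$ and $R_n(Y^\circ)=W^\circ$. The stated properties of $\Psi_n$ follow.

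**Derivatives.** Regard $G_n$ and $\lambda_n$ as functions of $(\rho/C,W)$ near $(1,0)$. Their summands and the first two derivatives of those summands are $O(e^{-C|T_i|/4})$. By (7), the derivatives of $G_n$ and $\lambda_n$ up to order two are uniformly $O_P(1)$, and $\nabla_WG_n\to-H$ in probability at $(1,0)$. The same bounds and limit hold for $G$ and $\lambda$.

**The population fit.** For $\rho=C+O(1)$, differentiability of $\bar v$ and dominated convergence give
$$G(\rho,0)=\int_0^{Ct_0}\{\bar v(t/C)-\bar v(-t/C)\}\,t^a\psi(\rho t/C)\,dt+o(1/C)=\frac bC+o(1/C).$$
Thus $G^\circ=b/C-HW^\circ+o(|W^\circ|+1/C)$. Since $G^\circ=O(1/C)$, the claims about $W^\circ$ and $Y^\circ$ follow.

**The noise.** Let $\varepsilon\zeta$ be the value of $G_n-G$ at $A^\circ$. Write $\zeta=\xi_n$ for unit counts and $\zeta=\xi_n+\xi_n^*$ for bootstrap counts.

Then $\xi_n$ is a sum of independent centered terms of size $O(k^{-1/2})$. Conditionally on the data, so is $\xi_n^*$. By (7), their covariances tend to $\Gamma$, in probability in the second case. The centering corrections are $O_P(k/n)$. Lindeberg's theorem gives both limit laws.

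**The fits.** Let $W$ be $\hat W$ or $\hat W^*$, and put $\Delta=W-W^\circ$. Passing from $A^\circ$ to $A(W)$ changes $\rho/C$ by $O(|\Delta|/C)$. So at $A(W)$,
$$G_n=G^\circ+\varepsilon\zeta-H\Delta+o_P(|\Delta|),\qquad\lambda_n=\lambda^\circ+O_P(\varepsilon+|\Delta|).$$
By (6), $G_n=O_P(1/C)$ at this point. Multiplying (6) by $\lambda^\circ/\lambda_n$ therefore gives
$$G^\circ+\varepsilon\zeta-H\Delta+o_P(\varepsilon+|\Delta|)\in\frac{\lambda^\circ}C\,\partial\varphi(W).$$
This says that $W=R_n(Y^\circ+\varepsilon\zeta+o_P(\varepsilon+|\Delta|))$. Since $R_n$ is Lipschitz, we get first $\Delta=O_P(\varepsilon)$ and then the stated representation. ∎

### A.4 The limit maps

**Lemma 3.** *Suppose $k\to\infty$. In each case below, $\Psi_n$ converges locally uniformly to a map $\Psi$.*

*(a) Let $1/(C\varepsilon)\to\gamma<\infty$ and $\mu/\varepsilon\to m'<\infty$. Then $\Psi(u)=\Phi(\gamma b+u)-\Phi(\gamma b)$, where*
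$$\Phi(Y)=R(Y)-N_{m'}(R(Y)_\perp)\,\Theta,$$
$$R(Y)=\operatorname*{argmin}_w\Big\{\tfrac12\langle w,Hw\rangle-\langle Y,w\rangle+\gamma\beta N_{m'}(w_\perp)\Big\}.$$

*(b) Let $\varepsilon/\omega\to0$ and $\mu C\to m\in[0,\infty]$, and assume (A3) if $m<\infty$. Then $\Psi$ is linear, and $\Psi(Hw)=w$ for all $w\in\mathcal T$.*

*Proof.* The maps are uniformly Lipschitz on bounded sets, so pointwise convergence suffices.

(a) By (4), $\{\varphi(\varepsilon w)+r\mu/2\}/\varepsilon\to N_{m'}(w_\perp)$ locally uniformly. Substitute $W=\varepsilon w$ in the definition of $R_n$ and divide by $\varepsilon^2$. Up to constants, the objectives converge to the strongly convex objective defining $R$. Hence $R_n(\varepsilon Y)/\varepsilon\to R(Y)$. Since $Y^\circ/\varepsilon\to\gamma b$, part (a) follows.

The same substitution with $1/C$ in place of $\varepsilon$ shows that, whenever $\mu C\to m<\infty$,
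$$CW^\circ\to w_m,\qquad CG^\circ/\lambda^\circ\to S_m.\tag{8}$$

(b) Fix $u$. Put $W=R_n(Y^\circ+\varepsilon u)$, $\Delta=W-W^\circ=O(\varepsilon)$ and $A=A(W)$. Optimality provides $s\in\partial\varphi(W)$ and $s^\circ=CG^\circ/\lambda^\circ\in\partial\varphi(W^\circ)$ with
$$H\Delta+\frac{\lambda^\circ}C(s-s^\circ)=\varepsilon u.\tag{9}$$
In particular, $s-s^\circ=O(C\varepsilon)$.

Let $S$ and $S^\circ$ correspond to $s$ and $s^\circ$ through (5). By (2) with $c=1/C$,
$$S^\circ=\mathcal P(\Lambda\Theta+B_n),\qquad S=\mathcal P(\Lambda\Theta+B_n+E_n),$$
where
$$\Lambda=\frac{C-\varphi(W^\circ)}\omega\to\infty,\qquad B_n=\frac{W^\circ+S^\circ/C}\omega,\qquad E_n=\frac{A-A^\circ+(S-S^\circ)/C}\omega .$$
Both $B_n$ and $E_n$ are bounded. By Lemma 1(i), $\langle S,\Theta\rangle\to1$ and $S=Q+s+o(1)$, and likewise for $S^\circ$.

We check the hypotheses of Lemma 1(ii).

- If $m=\infty$, then $C\omega\to\infty$. So $B_n\to B=0$ and $E_n\to0$.
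- If $m<\infty$, then $C\varepsilon\to0$, so $S-S^\circ\to0$ and $E_n\to0$. By (8), $B_n\to B=(w_m+Q+S_m)/(1+m)$. By (A3), 1 is not a singular value of $B_\perp$.

Hence $S-S^\circ=\mathcal K(E_n)_\perp+o(|E_n|)$. The main term lies in $\mathcal W$ and is orthogonal to $\Theta$. So (5) yields
$$s-s^\circ=S-S^\circ+o(|E_n|)=\mathcal K(E_n)_\perp+o(|E_n|).\tag{10}$$
Insert this in the definition of $E_n$ and use $C\omega\ge1$. We obtain
$$E_n=\frac{A-A^\circ+(s-s^\circ)/C}\omega+o(|E_n|),$$
and so $E_n=O(\varepsilon/\omega)$.

The pair $\big(\Delta/\varepsilon,\ (s-s^\circ)/(C\varepsilon)\big)$ is bounded. By (9) and (10), each of its limit points $(u_1,u_2)$ solves
$$Hu_1+\beta u_2=u,\qquad u_2=\mathcal K'(u_1+u_2)_\perp,\qquad\text{where }\mathcal K'=\frac{\mathcal K}{1+m}.\tag{11}$$
Here $\mathcal K'=0$ if $m=\infty$. With $X=(u_1+u_2)_\perp$, the second equation gives
$$\langle u_1,u_2\rangle=\langle X-\mathcal K'X,\mathcal K'X\rangle\ge0 .$$
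So $u=0$ forces $u_1=u_2=0$. The square linear system (11) therefore has a unique solution. Thus $\Delta/\varepsilon\to u_1=Du$ for a linear map $D$. If $w\in\mathcal T$, then $(w,0)$ solves (11) with $u=Hw$, so $DHw=w$.

Finally, $\varphi(W)-\varphi(W^\circ)$ lies between $\langle s^\circ,\Delta\rangle$ and $\langle s,\Delta\rangle$. Both $s$ and $s^\circ$ tend to $\mathcal P(B_\perp)$, which is orthogonal to $\mathcal T$. Hence
$$\Psi(u)=Du-\langle\mathcal P(B_\perp),Du\rangle\,\Theta,$$
which has the stated properties. ∎

### A.5 Bounded effective sample size

When $k$ is bounded, configurations of positive probability can pin the fit near any prescribed point. Put $h=n^{-1/(1+a)}$ and $c=Ch$. Then $c=o(C)$, and $k$ is bounded exactly when $c\ge c_0$ for some $c_0>0$. We allow $c$ to be unbounded.

**Lemma 4.** *Suppose $c\ge c_0>0$. For all $w_0\in\mathcal W$ and $\eta,\eta'>0$, there are data events $\mathcal E_n$ with $\liminf P(\mathcal E_n)>0$ on which*
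$$|\hat W/c-w_0|<\eta\qquad\text{and}\qquad P^*\big(|\hat W^*/c-w_0|<\eta\big)\ge1-\eta' .$$

*Proof.* Let $d=\dim\mathcal W$. Choose a basis $v_1,\dots,v_d$ of $\mathcal W$ from the support of $\nu_0$. Put
$$\eta_0=\min_{|w|=\eta}\max_j|\langle w,v_j\rangle|>0,$$
and fix $\kappa>2(|w_0|+\eta)\operatorname{ess\,sup}|V|$. In particular, $\eta_0<\kappa/2$.

**A convexity estimate.** Consider
$$\varrho(c,\delta)=\frac{2(d-1)\ell(c(\kappa+\delta))+\ell(c(\kappa+\delta+\eta_0))+\ell(c(\kappa+\delta-\eta_0))}{2d\,\ell(c(\kappa-\delta))}.$$
For $t\ge0$ we have $e^{-t}/2\le\ell(t)\le e^{-t}$. So if $0\le\delta\le\eta_0/4$, then $\varrho\ge e^{c\eta_0/2}/(4d)$, which exceeds 2 for large $c$. On the remaining compact range of $c$, the function $\varrho$ is continuous, and $\varrho(c,0)>1$ by strict convexity. We can therefore fix $\delta>0$ with
$$\inf_{c\ge c_0}\varrho(c,\delta)>1.\tag{12}$$

**The event.** Write $\tau_i=T_i/h$. Uniformly in $i$ and in $|w-w_0|\le\eta$, the signed score of observation $i$ under $A(cw)$ is
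$$c\,\{(1+o(1))|\tau_i|+y_i\langle w,V_i\rangle\}.$$
Choose $2d$ disjoint open cells inside $\{|\tau|<3\kappa\}$, around the points $(\tau,v)=(\pm\kappa-\langle w_0,v_j\rangle,\,v_j)$. Make them so small that, for large $n$, every signed score in cell $(j,\pm)$ is within $c\delta$ of $c(\kappa\pm\langle w-w_0,v_j\rangle)$.

For an integer $K$, let $\mathcal E_n$ be the event that:

1. each cell contains exactly $K$ observations;
2. no other observation has $|\tau_i|\le3\kappa$;
3. $\sum_{|\tau_i|>3\kappa}e^{-c_0|\tau_i|/4}\le K_1$.

By (A2), each cell and the whole strip $\{|\tau|\le3\kappa\}$ have probability of exact order $1/n$. So the multinomial probability of conditions 1 and 2 is bounded below. Given these, the sum in condition 3 has expectation bounded independently of $K$, for large $n$. By Markov's inequality, a constant $K_1$ independent of $K$ gives $\liminf P(\mathcal E_n)>0$.

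**Comparing losses.** On $\mathcal E_n$, Chebyshev's and Markov's inequalities show that the following two bounds hold with conditional probability at least $1-2dK^{-1/3}-K_1K^{-1/2}$:

- the total count in each cell is within $K^{2/3}$ of $K$;
- $\sum_{|\tau_i|>3\kappa}n_ie^{-c_0|\tau_i|/4}\le K^{1/2}$.

Both also hold for unit counts once $K\ge K_1^2$.

At $w_0$, an observation with $|\tau_i|>3\kappa$ has signed score at least $c(\tfrac34|\tau_i|-\tfrac\kappa2)\ge c(\kappa+|\tau_i|/4)$. Therefore
$$kJ(cw_0)\le\{2d(K+K^{2/3})+2K^{1/2}\}\,\ell(c(\kappa-\delta)).$$
For $|w-w_0|=\eta$, keep only the observations in the cells. The function $x\mapsto\ell(t+x)+\ell(t-x)$ increases with $|x|$, so
$$kJ(cw)\ge2d(K-K^{2/3})\,\varrho(c,\delta)\,\ell(c(\kappa-\delta)).$$
By (12), for large $K$ the second bound exceeds the first for every $c\ge c_0$. Since $J$ is convex, all its minimizers lie inside the ball. Taking $K$ large also makes the conditional failure probability at most $\eta'$. ∎

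### A.6 Proofs of Theorems 1 and 2

Write $t_z=\langle\Theta,z\rangle$. Let $\xi\sim N(0,\Gamma)$, and let $g(u)=\langle\Psi(u),z\rangle$ whenever Lemma 3 applies.

**Sufficiency.** The conditions of either theorem imply $k\to\infty$. Every subsequence has a further subsequence covered by one case of Lemma 3.

In case (b), $g$ is linear and $g(Hz_{\mathcal T})=|z_{\mathcal T}|^2>0$. Case (a) cannot occur under the condition of Theorem 1. Under the conditions of Theorem 2, case (a) forces $\gamma=0$, and then $g(u)=\langle H^{-1}u,z\rangle$ is again linear and nonzero.

By Lemma 2, the law of $\langle\hat A-A^\circ,z\rangle/\varepsilon$ and the conditional law of $\langle\hat A^*-\hat A,z\rangle/\varepsilon$ converge to the same nondegenerate centered normal law. The second convergence is in probability. Pólya's theorem gives consistency.

**Necessity, when $k$ is bounded along a subsequence.** Define
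$$g_n(w)=\langle A(cw)-A(0),z\rangle/c .$$
These functions vanish at 0 and are uniformly Lipschitz on bounded sets. For $w_1=z_{\mathcal T}/|z_{\mathcal T}|^2$, (4) gives $\varphi(cw_1)-\varphi(0)=o(c)$. Hence $g_n(w_1)\to1$.

Choose $\eta$ so that moving a distance at most $\eta$ from 0 or $w_1$ changes $g_n$ by at most $1/8$. Apply Lemma 4 at 0 and at $w_1$. There is $p_0>0$ such that, for large $n$, the variable $g_n(\hat W/c)$ falls in each of $[-\frac18,\frac18]$ and $[\frac34,\frac54]$ with probability at least $p_0$. Its law therefore gives mass at most $1-p_0$ to every interval of length $1/4$.

Now apply Lemma 4 at 0 with $\eta'=p_0/2$. With probability bounded away from zero, the conditional law of $g_n(\hat W^*/c)$ gives mass at least $1-p_0/2$ to an interval of length $1/4$.

After division by $c$, the two laws in the definition of consistency are translates of these two laws. On this event their Kolmogorov distance is at least $p_0/4$. So the bootstrap is inconsistent.

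**Necessity, when $k\to\infty$.** If the stated condition fails, some subsequence is in case (a) of Lemma 3. In Theorem 2 we may also take $\gamma>0$. Suppose the bootstrap is consistent.

For a compactly supported Lipschitz function $F$, put
$$F^\sharp(x)=\mathbb EF\big(g(x+\xi)-g(x)\big).$$
Since $F$ has bounded variation, consistency and Lemma 2 give $F^\sharp(\xi_n)-F^\sharp(0)\to0$ in probability. The function $F^\sharp$ is continuous and $\xi$ has full support, so $F^\sharp$ is constant. Thus the law of $g(x+\xi)-g(x)$ does not depend on $x$. Summing over $j$ independent Gaussian steps gives
$$\mathbb Eg(x+\sqrt j\,\xi)=g(x)+j\,\mathbb Eg(\xi)\qquad\text{for all }x\text{ and }j\ge1.\tag{13}$$
Optimality gives
$$R(Y)=H^{-1}(Y-\gamma\beta S(Y)),\qquad S(Y)\in\partial N_{m'}(R(Y)_\perp),$$
and $S(Y)$ is bounded.

*Case $t_z\ne0$.* Uniformly in $u$,
$$g(u)=\langle H^{-1}u,z\rangle-t_z\|(H^{-1}u)_\perp\|_*+O(1).$$
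Therefore
$$\mathbb Eg(\sqrt j\,\xi)=-\sqrt j\,t_z\,\mathbb E\|(H^{-1}\xi)_\perp\|_*+O(1).$$
The coefficient of $\sqrt j$ is nonzero because $r<\min(q,p)$. This contradicts (13).

*Case $t_z=0$.* Put $z'=(H^{-1}\Pi z)_\perp\ne0$ and $f(Y)=\langle S(Y),z'\rangle$. Then $g(u)$ is an affine function of $u$ minus $\gamma\beta f(\gamma b+u)$.

Since $f$ is bounded, (13) forces $\mathbb Eg(\xi)=0$ and $f(Y)=\mathbb Ef(Y+\sqrt j\,\xi)$ for all $Y$ and $j$. The total variation distance between $Y+\sqrt j\,\xi$ and $\sqrt j\,\xi$ tends to 0. Hence $f$ is constant.

On the other hand, $R(tHz')=tz'+O(1)$, and the subgradient inequality gives $\langle S(Y),R(Y)_\perp\rangle\ge N_{m'}(R(Y)_\perp)$. So
$$t\,f(tHz')\ge|t|\,\|z'\|_*-O(1).$$
Letting $t\to\pm\infty$ shows that $f$ takes both signs, a contradiction. ∎

### A.7 Proof of Theorem 3

In this range, $k\to\infty$ and $1/C=o(\varepsilon)$.

(i) Along subsequences, either Lemma 3(a) applies with $\gamma=0$, or Lemma 3(b) applies with $m=\infty$. Neither needs (A3), and in both cases $g(u)=\langle H^{-1}u,z\rangle$. Also $\langle A^\circ,z\rangle=\langle W^\circ,z\rangle=o(\varepsilon)$. So $\langle\hat A,z\rangle/\varepsilon$ and, conditionally, $\langle\hat A^*-\hat A,z\rangle/\varepsilon$ have the same nondegenerate centered normal limit. This gives the coverage and the length.

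(ii) Lemma 3(a) applies with $\gamma=m'=0$, so
$$g(u)=\langle H^{-1}u,z\rangle-t_z\|(H^{-1}u)_\perp\|_* .$$
Replacing $z$ by $-z$ handles $t_z<0$, so assume $t_z>0$. Coverage requires $P^*(\langle\hat A^*-A^\circ,z\rangle\ge0)\ge\alpha/2$.

By Markov's inequality, Lemma 2 and the portmanteau theorem, the upper limit of the coverage is at most $(2/\alpha)P(g(\sqrt2\,\xi)\ge0)$. Since $g$ is positively homogeneous and $H^{-1}\xi$ has the law of $\Xi$, this is the stated bound. ∎

### A.8 Proof of Theorem 4

Here $\Theta=e_1$, the variables $W$ and $V$ are scalars, and we may take $\langle A,z\rangle=W$. For large $n$, the feasible set is a disc of radius $C'=C+\mu/2$, so $\varphi'(0)=0$. By convexity, $\hat W^*$ has the sign of
$$-kJ'(0)=\sum_in_iy_iV_i\,\psi(C'h|\tau_i|)\tag{14}$$
whenever this sum is nonzero. Since $k\to0$, we have $C'h\to\infty$.

By (A2), the points $(\tau_i,V_i)$ converge in law to a Poisson process with intensity $|\tau|^a\,d\tau\,\nu_0(dv)$. Relabel the observations in increasing order of $|\tau_i|$. For any fixed number of leading observations:

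- the gaps between the $|\tau_i|$, and the values $|V_i|$, are bounded away from zero in probability;
- the signs of $y_iV_i$ converge to independent fair signs, because the intensity is symmetric in $\tau$;
- the counts $n_i$ are independent of the data and converge to independent Poisson(1) variables.

Let $I$ be the first index with $n_I>0$. It is tight, and $P^*(I=j+1)\to(1-e^{-1})e^{-j}$.

The $I$th term of (14) has modulus at least $\frac12|V_I|e^{-C'h|\tau_I|}$. The later terms have total modulus at most
$$O(1)\,e^{-(C'h-1)|\tau_{I+1}|}\sum_in_ie^{-|\tau_i|},$$
and the last sum is $O_P(1)$. So with probability tending to one, $\hat W^*$ is nonzero and has the sign of $y_IV_I$. Truncating at $I\le j$ and then letting $j\to\infty$ gives $P^*(\hat W^*>0)\xrightarrow{d}U$. We also have $P^*(\hat W^*=0)\to0$ in probability.

Because $e^{-1}<1/2$, distinct bit sequences give distinct values of $U$. So $U$ has no atoms. It also has the same law as $1-U$. The coverage therefore tends to
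$$P(\alpha/2<U<1-\alpha/2)=1-2P(U\le\alpha/2).$$
If the first $j$ bits vanish, then $U\le e^{-j}$. Otherwise $U\ge(e-1)e^{-j}$. Hence $P(U\le\alpha/2)=2^{-j}$ in the stated range. ∎
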